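# Distributed Non-stochastic Prediction with Polylogarithmic Communication: Experts, Least Squares, and Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when an adversarial data stream is split among $k$ sites that communicate through a coordinator. Under the square loss, a centralized forecaster has regret $\mathcal O(\log N)$ against $N$ experts, while isolated sites pay this amount $k$ times. We show that $\mathcal O(Nk\log^4T)$ messages over $T$ rounds suffice for expected regret $\mathcal O(\log N)$ against any oblivious adversary. When $T\ge Nk$ and $k\gg\log N$, this is optimal up to logarithmic factors. The protocol extrapolates beyond the advice, and this is necessary: a forecaster that stays in the convex hull of the advice needs $\Omega(\sqrt{kT})$ messages, even with two experts. Our main tool is a randomized version of Follow the Leader that inspects its leader only polylogarithmically often. It also gives logarithmic regret for *online least squares* and for *smooth strongly convex losses*, with communication polylogarithmic in $T$.

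## 1 Introduction

Online predictions are often served by many machines, each of which sees only part of the data. Kanade, Liu and Radunović (2012) formalized this as the *distributed non-stochastic experts* problem. In each round one of $k$ sites makes a prediction and observes the outcome. The system is compared with the best expert on the whole stream, and it pays for every message. They asked how much communication is needed to approach the regret of a centralized learner.

With stochastic data, little communication is needed, because an old estimate stays accurate until the sample has grown substantially. Adversarial data do not allow this argument. Consecutive labels may be strongly correlated and be shown to different sites. A centralized learner profits from the correlation, and its regret bound relies on that profit. A learner with old information misses it, although each local stream looks like pure noise.

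Work on this problem has focused on linear losses, with protocols whose communication grows polynomially in $T$. In forecasting and regression the loss is curved, and the centralized regret is constant or logarithmic in $T$. This leaves much less room for errors due to old information, and leads to the question:

> *How many messages are needed to retain the fast rates of centralized prediction on adversarial data?*

**Contributions.** We answer this question for the square loss, up to logarithmic factors. Our main result (Theorem 4.1) is a protocol with expected regret $\mathcal O(\log N)$ that always sends $\mathcal O(Nk\log^4T)$ messages. Conversely, expected regret $R\le k/32$ requires $\Omega(Nk/R)$ messages once $T\ge Nk$. We know of no earlier protocol with regret $o(k)$ and communication subpolynomial in $T$, even for two experts.

No protocol that follows an expert or averages the experts can give such a bound. We prove that these protocols need $\Omega(\sqrt{kT})$ messages (Theorem 4.2). This includes every protocol for linear losses, applied in the usual way. We also give a high-probability guarantee with communication polylogarithmic in $T$, at the cost of a factor $\log T$ in the regret and a larger polynomial in $k$ (Theorem 4.3).

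We then consider two applications. For least squares in dimension $d$, we obtain expected regret $\mathcal O(d\log T)$ with $\widetilde{\mathcal O}(dk)$ messages, which is again nearly optimal. For $\alpha$-strongly convex and $\beta$-smooth losses, we obtain logarithmic expected regret with $\mathcal O((\beta/\alpha)\log^3T)$ changes of decision, in any dimension.

### 1.1 Related works

**Distributed experts.** For linear losses, Kanade et al. (2012) obtain regret $\mathcal O(\sqrt{k^{5(1+\epsilon)/6}T})$ with $\mathcal O(T/k^\epsilon)$ messages, for $\epsilon\in(0,1/5)$. We work in their site prediction model. Kamp et al. (2014) synchronize when local models diverge. Their communication bound grows with the cumulative loss, which can be linear in $T$. Woodruff and Zhou (2026) study a different model, in which the loss of each round is spread over the servers. Our implementation uses the threshold-counting protocol of Cormode, Muthukrishnan and Yi (2011).

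**Stochastic data.** Dekel et al. (2012) analyze distributed mini-batching for i.i.d. losses. Wang et al. (2020) obtain communication nearly independent of $T$ for stochastic bandits. Our epochs for least squares resemble the determinant rule of Abbasi-Yadkori, Pál and Szepesvári (2011), but we assume no model for the labels.

**Limited switching.** For experts with linear losses, $S\le\sqrt T$ switches force regret of order $T/S$ (Altschuler and Talwar, 2018). For strongly convex losses and an oblivious adversary, Sherman and Koren (2021) obtain regret $T/S^2$, up to logarithmic and problem-dependent factors. Logarithmic regret then takes about $\sqrt T$ switches. We reduce this to polylogarithmically many when the losses are smooth and the learner may leave the comparator set.

**Missing feedback and movement.** Qiu et al. (2026) and Ryabchenko, Attias and Roy (2026) bound the cost of delayed feedback by a weighted movement of the iterates. We use this relation in the opposite direction: for Follow the Leader, the cost of old information is *at least* a weighted squared movement. We combine it with randomized multilevel estimation (Rhee and Glynn, 2015).

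## 2 Problem Setting

There are $k$ sites, a coordinator, $N\ge2$ experts and a known horizon $T\ge2$. Before the game, an adversary fixes sites $i_t\in[k]$, advice $\xi_t\in[-1,1]^N$ and labels $y_t\in[-1,1]$. In round $t$, site $i_t$ receives $\xi_t$, outputs a forecast $\hat y_t$, and then observes $y_t$. The regret is
$$R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{i\in[N]}\sum_{t=1}^T(\xi_{t,i}-y_t)^2 .$$

A site and the coordinator may exchange messages at any time, including between the advice and the forecast. A broadcast counts as $k$ messages. In our protocols for experts, a message holds $\mathcal O(1)$ real numbers, and the sites need not know $t$. Our lower bounds allow messages of any length, shared randomness and a shared clock, so that silence may also carry information.

**Goal.** The optimal centralized regret is of order $\log N$ (Vovk, 1990; Cesa-Bianchi and Lugosi, 2006). We want to attain it with as few messages as possible. Expectations in upper bounds are over the randomness of the protocol only.

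**Other notation.** Throughout,
$$J=\lceil\log_2(2T)\rceil,\qquad \gamma=\frac1{52J}.$$
We write $\|w\|_A^2=w^\top Aw$, and $\operatorname{clip}$ for the projection onto $[-1,1]$. A quadratic function has *curvature* $Q$ if it equals $\|w\|_Q^2$ plus an affine function. A *cell of level $j$* is an interval $[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$ with integer $i$.

## 3 Following the Leader with Few Synchronizations

Our protocols run in epochs. In this section we describe one epoch and number its rounds $1,\dots,n$.

The epoch starts with a nonempty closed convex set $\mathcal W\subseteq\mathbb R^d$, a matrix $A\succ0$, and a quadratic $F_0$ with curvature at least $A$. Round $t$ has a quadratic loss $q_t$ with curvature $Q_t\succeq0$. Before acting, the active site knows a matrix $H_t\succeq Q_t$. Define
$$F_t=F_0+\sum_{i\le t}q_i,\qquad \theta_t=\arg\min_{\mathcal W}F_t,\qquad F_t^*=F_t(\theta_t),\qquad \delta_t=F_t(\theta_{t-1})-F_t^* .$$
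A centralized learner that plays the leader $\theta_{t-1}$ in round $t$ has total loss exactly $F_n^*-F_0^*+\sum_t\delta_t$.

We measure time by curvature. The *mass* $v_t$ of round $t$ is the smallest positive multiple of $2^{-J}$ such that $H_t\preceq\gamma v_tA$. The *position* of round $t$ is $p_t=\sum_{i<t}v_i+v_t/2$. For $p\in[0,1]$, let $\theta(p)$ be the leader after all rounds with position less than $p$.

> **Algorithm 1: One epoch of the Sampled Leader**
>
> **Input:** $\mathcal W$, $F_0$, $A$.
>
> **Initialize:** independently for $j=1,\dots,J$, draw a uniformly random cell $I_j=[l_j,r_j)$ of level $j-1$. Let $b_j$ be its midpoint, and let $a_j=1+(j-1)/J$.
>
> If $v_1>1$, play $w_1=\theta_0$ and end the epoch.
>
> Otherwise, **for** $t=1,2,\dots$, as long as $\sum_{i\le t}v_i\le1$, play
> $$w_t=\theta_0+\sum_{j=1}^J a_j\,2^{j-1}\,\mathbf 1\{b_j\le p_t<r_j\}\,\bigl(\theta(b_j)-\theta(l_j)\bigr).$$
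> The first round that does not fit opens the next epoch, where its mass is recomputed.

At each scale, the algorithm watches the leader during the first half of one random cell. It then plays a magnified copy of the leader's displacement during the second half.

If all $a_j$ were $1$, then $w_t$ would be an unbiased estimate of $\theta_{t-1}$. Its variance would depend on the squared movement of the leader at every scale, which an adversary can make large. The increasing coefficients pay for this variance. They make $\mathbb Ew_t$ equal to twice the current leader minus an average of outdated leaders, one for each scale. Whenever the leader moves a lot at some scale, the corresponding outdated leader has a large excess loss, and its negative coefficient turns that loss into a gain.

**Theorem 3.1.** *Suppose that $F_0$, $A$ and the sequence $(q_t,H_t)$ do not depend on the sampled cells. Then Algorithm 1 guarantees*
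$$\mathbb E\sum_{t=1}^n\Bigl(q_t(w_t)+\|w_t-\theta_0\|_{H_t}^2+\|\theta_{t-1}-\theta_n\|_{Q_t}^2\Bigr)\le F_n^*-F_0^*+2\sum_{t=1}^n\delta_t .$$

Compared with the centralized leader, we only double the stability terms $\delta_t$. The two extra terms on the left will be used in Sections 4 and 5. Note that $w_t$ need not lie in $\mathcal W$.

**Lemma 3.2.** *Within an epoch, $w_t$ changes at most $2J$ times. The epoch can be implemented with $\mathcal O(kJ^2)$ messages of $\mathcal O(d^2)$ real numbers each. If it is not the last epoch, then*
$$\sum_{t=1}^{n+1}\bigl\|A^{-1/2}H_tA^{-1/2}\bigr\|_{\rm op}\ge\frac\gamma2, \tag{1}$$
*where round $n+1$ is the first round of the next epoch.*

Both statements are proved in Appendix A.

## 4 Horizon-free Regret for Experts

We first combine two forecasts $\xi_t^-,\xi_t^+\in[-1,1]$. Set
$$m_t=\frac{\xi_t^++\xi_t^-}2,\qquad x_t=\frac{\xi_t^+-\xi_t^-}2,\qquad g_t=x_t(y_t-m_t),\qquad q_t(w)=x_t^2(w^2-1)-2g_tw .$$
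The square loss of $m_t+wx_t$ equals $q_t(w)$ plus a term that does not depend on $w$. The two forecasts correspond to $w=\pm1$. Let $S_t=\sum_{i\le t}g_i$ and $V_t=1+\sum_{i\le t}x_i^2$.

A direct use of Theorem 3.1 gives regret $\mathcal O(\log T)$. To remove the logarithm, we discard part of the accumulated curvature after each epoch. This leaves the objective unchanged at $\pm1$, and it creates a surplus whenever the leader is well inside $[-1,1]$. When the leader rests at an endpoint, the stability terms vanish. Only a thin layer between these two regimes is costly. We place this layer at random, so that an oblivious adversary rarely hits it.

> **Algorithm 2: Combining two forecasts**
>
> **Initialize:** draw $\tau$ uniformly from $[1/4,1/2]$.
>
> **For** each epoch, starting after some round $s$, run Algorithm 1 on the losses $q_t$ with
> $$\mathcal W=[-1,1],\qquad F_0(w)=\tau V_s(w^2-1)-2S_sw,\qquad A=V_s/4,\qquad H_t=x_t^2 .$$
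> In round $t$, output $\operatorname{clip}(m_t+w_tx_t)$.

For $N$ experts, we place the experts at the leaves of a balanced binary tree. Each internal node runs an independent copy of Algorithm 2 on the forecasts of its two children. The active site evaluates the tree from the leaves upward and outputs the forecast of the root.

**Theorem 4.1.** *On every input sequence, this protocol guarantees $\mathbb ER_T=\mathcal O(\log N)$. It always sends $\mathcal O(Nk\log^4T)$ messages.*

The next result shows that the factor $Nk$ and the use of extrapolation are both needed.

**Theorem 4.2.** *Let $T\ge k$. Suppose that, on every input sequence, a protocol has expected regret at most $R>0$ and sends at most $M$ messages in expectation.*

*(a) If $R\le k/32$, then $M\ge \dfrac{k\min\{N-1,\lfloor T/k\rfloor\}}{64R}$.*

*(b) If $R\le k/4$ and the protocol always satisfies $\min_i\xi_{t,i}\le\hat y_t\le\max_i\xi_{t,i}$, then $M\ge\sqrt{kT}/16$.*

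Thus, when $T\ge Nk$ and $k$ exceeds a large enough multiple of $\log N$, the centralized rate costs $Nk$ messages up to logarithmic factors.

Theorem 4.1 is a statement about expectations, and rare large gains contribute to it. However, polylogarithmic dependence on $T$ does not rely on rare events. Each site can remove the large fluctuations of its own residuals without communicating. After this correction, an average of independent copies of Algorithm 1 concentrates.

**Theorem 4.3.** *For every $\zeta\in(0,1)$, there is a protocol that sends $Nk^3\operatorname{polylog}(NT/\zeta)$ messages and, on every input sequence, satisfies $R_T=\mathcal O(\log N\log T)$ with probability at least $1-\zeta$.*

The three theorems are proved in Appendix B.

## 5 Applications

We now apply Algorithm 1 to two problems with a continuum of comparators. The network is the same, and the adversary remains oblivious. Proofs are in Appendix C.

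### 5.1 Distributed Online Least Squares

Here the active site receives features $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, in place of advice. The comparators are the linear forecasts $\langle u,x_t\rangle$, with $u$ in a nonempty closed convex set $\mathcal W$. We assume that $\|u\|\le B$ and $|\langle u,x_t\rangle|\le1$ for all $u\in\mathcal W$ and all $t$, where $B\ge1$.

We use $q_t(w)=(\langle w,x_t\rangle-y_t)^2$ and $H_t=x_tx_t^\top$. An epoch that starts after round $s$ uses $F_0(w)=\|w\|^2/B^2+\sum_{t\le s}q_t(w)$, with $A$ equal to the curvature of $F_0$. The forecast is $\langle w_t,x_t\rangle$.

**Theorem 5.1.** *This protocol has expected regret at most $1+8d\log(1+B^2T/d)$ and sends $\mathcal O(dk\log^3T\log(BT))$ messages.*

*Conversely, let $\mathcal W=[-1,1]^d$, let the features be standard basis vectors, and let $T\ge dk$. Any protocol with expected regret at most $R\in(0,dk/128]$ sends at least $d^2k/(1024R)$ messages in expectation on some input.*

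The upper bound has the centralized order $d\log T$ (Vovk, 2001; Azoury and Warmuth, 2001). At that regret, and for $k\gg\log T$, the lower bound is $\Omega(dk/\log T)$.

### 5.2 Smooth Strongly Convex Losses

Here the active site plays $w_t\in\mathbb R^d$ and then observes a loss $f_t:\mathbb R^d\to\mathbb R$. Each $f_t$ is $\alpha$-strongly convex and $\beta$-smooth, and $\|\nabla f_t\|\le G$ on the closed convex comparator set $\mathcal W$.

Fix $u_0\in\mathcal W$. An epoch that starts after round $s$ uses $F_0(w)=\frac\alpha2\|w-u_0\|^2+\sum_{t\le s}q_t(w)$ and $A=\frac\alpha2(s+1)I$. With $\theta_0$ the initial leader of the epoch, its rounds use
$$q_t(w)=f_t(\theta_0)+\langle\nabla f_t(\theta_0),w-\theta_0\rangle+\frac\alpha2\|w-\theta_0\|^2,\qquad H_t=\frac\beta2I .$$

**Theorem 5.2.** *For every $u\in\mathcal W$,*
$$\mathbb E\sum_{t=1}^T\bigl(f_t(w_t)-f_t(u)\bigr)\le\frac{G^2}\alpha\bigl(2+9\log(T+1)\bigr).$$
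*The decision changes $\mathcal O((\beta/\alpha)\log^3T)$ times, and the protocol sends $\mathcal O(k(\beta/\alpha)\log^4T)$ messages.*

With a single site, this is a guarantee for online convex optimization with a switching budget. It requires the losses to be defined outside $\mathcal W$, since the learner may play there.

## 6 Conclusion

Under the square loss, the centralized expected regret is attainable on adversarial data with communication polylogarithmic in the horizon. For experts and for least squares, our message counts are optimal up to logarithmic factors. The proofs use both the obliviousness of the adversary and the smoothness of the loss. We leave open the logarithmic loss, the exact power of $\log T$, and the optimal dependence on $k$ for high-probability guarantees.

## A Omitted Details from Section 3

We start with three standard facts about Follow the Leader. For $r\le t$, let $D(r,t)=F_t(\theta_r)-F_t^*$, so that $\delta_t=D(t-1,t)$. Let $C_t\succeq A$ be the curvature of $F_t$.

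**Lemma A.1.** *For all $r\le t$,*
$$\sum_{i=r+1}^tq_i(\theta_r)=F_t^*-F_r^*+D(r,t), \tag{2}$$
$$\|\theta_t-\theta_r\|_{C_t}^2\ \le\ D(r,t)\ \le\ \frac14\Bigl\|\sum_{i=r+1}^t\nabla q_i(\theta_r)\Bigr\|_{C_t^{-1}}^2 . \tag{3}$$

*Proof.* Both sides of (2) equal $F_t(\theta_r)-F_r(\theta_r)$. Let $h=\theta_t-\theta_r$. Expanding $F_t$ at $\theta_t$ and at $\theta_r$ gives
$$D(r,t)=-\langle\nabla F_t(\theta_t),h\rangle+\|h\|_{C_t}^2=-\langle\nabla F_t(\theta_r),h\rangle-\|h\|_{C_t}^2 .$$
Optimality of $\theta_t$ gives $\langle\nabla F_t(\theta_t),h\rangle\le0$, which proves the lower bound. Optimality of $\theta_r$ gives $\langle\nabla F_r(\theta_r),h\rangle\ge0$. Hence $D(r,t)\le-\langle\sum_{i=r+1}^t\nabla q_i(\theta_r),h\rangle-\|h\|^2_{C_t}$, and maximizing over $h$ proves the upper bound. ∎

**Proof of Theorem 3.1.** If $v_1>1$, then $n=1$ and $w_1=\theta_0$. The claim follows from (2) and from $\|\theta_0-\theta_1\|^2_{Q_1}\le\delta_1$, which holds by (3). From now on, assume $\sum_tv_t\le1$.

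*Outdated leaders.* For $0\le j\le J$, let $\theta_t^j=\theta(l)$, where $l$ is the left endpoint of the level-$j$ cell containing $p_t$. Then $\theta_t^0=\theta_0$. Consecutive positions differ by at least $2^{-J}$, so $\theta_t^J=\theta_{t-1}$.

The rounds with positions in a given cell are consecutive. If they are $r+1,\dots,t$, call $D(r,t)$ the *cost* of the cell. Empty cells have cost zero. Let $D_j$ be the total cost of the cells of level $j$. By (2),
$$\sum_tq_t(\theta_t^j)=F_n^*-F_0^*+D_j,\qquad D_J=\sum_t\delta_t . \tag{4}$$

*Movement.* Let $\Delta_t^j=\theta_t^j-\theta_t^{j-1}$ and $Z_t=\sum_{j=1}^J2^j\|\Delta_t^j\|_A^2$. We claim that
$$\sum_tv_tZ_t\le4\sum_{j=1}^JD_j . \tag{5}$$
Fix a cell of level $j-1$. For a round $t$ in this cell, $\Delta_t^j$ is zero unless $p_t$ lies in the right half and the left half contains a round. In that case, $\Delta_t^j$ is the displacement of the leader over the left half. By (3), $\|\Delta_t^j\|_A^2$ is at most the cost of that half.

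Such a cell contains at least two rounds. The distance between its first and last positions is then at least half of the total mass of its rounds. This mass is therefore at most $2\cdot2^{1-j}$. Summing over cells and levels proves (5).

*Mean and variance.* We have $w_t=\theta_0+\sum_ja_j2^{j-1}\mathbf 1\{p_t\in I_j\}\Delta_t^j$. The indicators are independent, with means $2^{1-j}$. Since $a_j\le2$,
$$\bar w_t:=\mathbb Ew_t=\theta_0+\sum_{j}a_j\Delta_t^j=\frac1J\sum_{j=1}^J\bigl(2\theta_t^J-\theta_t^j\bigr),\qquad \mathbb E\|w_t-\bar w_t\|_A^2\le2Z_t .$$
By Cauchy–Schwarz and $\sum_{j\ge1}2^{-j}\le1$, we have $\|\sum_jc_j\Delta_t^j\|_A^2\le Z_t\max_jc_j^2$ for any coefficients $c_j$. In particular,
$$\|\theta_t^J-\theta_t^j\|_A^2\le Z_t\quad(0\le j\le J),\qquad \|\bar w_t-\theta_0\|_A^2\le4Z_t .$$

*Combining the bounds.* A quadratic $q$ with curvature $Q$ satisfies $q(2a-b)=2q(a)-q(b)+2\|a-b\|_Q^2$. Using this identity, the convexity of $q_t$, and $Q_t\preceq H_t\preceq\gamma v_tA$, we get
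$$\mathbb Eq_t(w_t)=q_t(\bar w_t)+\mathbb E\|w_t-\bar w_t\|_{Q_t}^2\le2q_t(\theta_t^J)-\frac1J\sum_{j=1}^Jq_t(\theta_t^j)+4\gamma v_tZ_t .$$
There are two cells of level one, so (3) gives $\|\theta_n-\theta_0\|_A^2\le2D_1$. The two remaining terms thus satisfy
$$\mathbb E\|w_t-\theta_0\|^2_{H_t}\le6\gamma v_tZ_t,\qquad \|\theta_{t-1}-\theta_n\|^2_{Q_t}\le\gamma v_t(2Z_t+4D_1).$$
Sum the three bounds over $t$, and apply (4), (5) and $\sum_tv_t\le1$. The left side of the theorem is at most
$$F_n^*-F_0^*+2D_J-\frac1J\sum_{j=1}^JD_j+(12\cdot4+4)\,\gamma\sum_{j=1}^JD_j .$$
The last two terms cancel because $\gamma=1/(52J)$. ∎

**Proof of Lemma 3.2.** Each of the $J$ terms in $w_t$ is switched on and off at most once. This proves the first claim.

Call the number $1$ and the points $l_j,b_j,r_j$ *marks*. They are multiples of $2^{-J}$. Say that round $t$ *passes* a mark if it is the first round for which $\sum_{i\le t}v_i$ exceeds the mark. Earlier rounds have positions below the mark, and later rounds have positions above it.

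When a round passes a mark, the coordinator synchronizes twice: before the decision and after the feedback. In a synchronization, it collects each site's total mass and the coefficients of the sum of its observed losses. It then computes the leader and broadcasts the decision to use. For a mark $p$ passed in round $t$, the leader $\theta(p)$ is $\theta_{t-1}$ or $\theta_t$, so it is available when needed. Between such rounds the decision is constant. Each synchronization takes $\mathcal O(k)$ messages.

It remains to detect the passing round before its decision is made. We recall the protocol of Cormode et al. (2011). Let $z$ be the distance from the current total mass to the next mark not yet passed. The coordinator broadcasts $z$. If $z=0$, the next active site reports immediately. Otherwise, each site reports whenever its own new mass reaches further multiples of $z/(2k)$, stating how many.

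While fewer than $k$ multiples have been reported in total, the new mass is below $z$. Once $k$ have been reported, the new mass is at least $z/2$, and the coordinator polls all sites. It finds either that the current round passes the mark, or that the distance has at least halved. There are at most $J+2$ such stages per mark, each with $\mathcal O(k)$ messages. The $3J+1$ marks therefore cost $\mathcal O(kJ^2)$ messages.

Finally, if the epoch is not the last, then the masses of rounds $1,\dots,n+1$, computed with $A$, sum to more than $1$. Each mass is at most $\|A^{-1/2}H_tA^{-1/2}\|_{\rm op}/\gamma+2^{-J}$. Since $T2^{-J}\le1/2$, this proves (1). ∎

## B Omitted Details from Section 4

### B.1 Expected regret

**Proposition B.1.** *On every fixed sequence, Algorithm 2 has expected regret $\mathcal O(1)$ against the better of its two inputs. It uses $\mathcal O(\log^2T)$ epochs.*

*Proof.* The epochs depend only on $(x_t)$, and in particular not on $\tau$. By (1), $V_t$ grows by a factor of at least $1+\gamma/8$ over any two consecutive epochs. Since $V_T\le T+1$, there are $\mathcal O(\log^2T)$ epochs.

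Clipping can only reduce the loss, so it suffices to bound the regret for the losses $q_t$. Let
$$\Phi_t=\min_{|w|\le1}\bigl\{\tau V_t(w^2-1)-2S_tw\bigr\}.$$
Then $\Phi_0=-\tau$ and $\Phi_T\le\min_{u=\pm1}\sum_tq_t(u)$.

Consider an epoch with rounds $s+1,\dots,n$, now numbered globally. Write $V=V_s$ and $U=V_n-V_s$. Either the epoch has a single round or its mass is at most $1$, so $U\le\max\{1,\gamma V/4\}\le V$. Its leaders are
$$\theta_t=\operatorname{clip}(S_t/C_t),\qquad C_t=\tau V+V_t-V_s\ge V/4\qquad(s\le t\le n).$$
Let $z=\operatorname{clip}(S_n/(\tau V_n))$ be the minimizer in $\Phi_n$. The initial objective of the epoch has minimum $\Phi_s$. Evaluating its final objective at $z$ gives
$$F_n^*\le\Phi_n-(1-\tau)U(1-z^2)\le\Phi_n-\tfrac12U(1-|z|).$$
Theorem 3.1, applied conditionally on $\tau$, now yields
$$\mathbb E\Bigl[\sum_{t=s+1}^nq_t(w_t)\Bigm|\tau\Bigr]\le\Phi_n-\Phi_s+\sum_{t=s+1}^n\rho_t,\qquad \rho_t=2\delta_t-x_t^2(\theta_{t-1}-\theta_n)^2-\tfrac12x_t^2(1-|z|). \tag{6}$$
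On $[-1,1]$ we have $|q_t'(w)|=2|x_t|\,|m_t+wx_t-y_t|\le4|x_t|$. By (3), $\rho_t\le2\delta_t\le32x_t^2/V$.

Let $\varepsilon=\gamma+V^{-1/2}$, and note that $U/V\le\varepsilon$. We claim that
$$\rho_t>0\quad\Longrightarrow\quad\Bigl|\frac{|S_{t-1}|}V-\tau\Bigr|=\mathcal O(\varepsilon). \tag{7}$$
Suppose that $\rho_t>0$. Then $\delta_t>0$, so $\theta_{t-1}\ne\theta_t$. If $|S_{t-1}|$ exceeded $C_t+|g_t|$, both leaders would equal the sign of $S_{t-1}$. Hence
$$|S_{t-1}|\le C_t+|g_t|\le\tau V+U+2,$$
which is one side of (7).

For the other side, $\rho_t>0$ also forces $|\theta_{t-1}-\theta_n|<6/\sqrt V$ and $1-|z|<64/V$. Since $1\ge\tau V_n/C_n\ge1-4U/V$, we have $|\theta_n|\ge|z|-4U/V$. Together these give $|\theta_{t-1}|\ge1-\mathcal O(\varepsilon)$. As $|S_{t-1}|\ge C_{t-1}|\theta_{t-1}|\ge\tau V|\theta_{t-1}|$, claim (7) follows.

The ratio $|S_{t-1}|/V$ does not depend on $\tau$, and $\tau$ has density $4$. Therefore $\Pr(\rho_t>0)=\mathcal O(\varepsilon)$. Using $V\ge V_t/2$, we obtain
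$$\sum_{t=1}^T\mathbb E\rho_t\le\mathcal O(1)\sum_{t=1}^T\Bigl(\frac{\gamma x_t^2}{V_t}+\frac{x_t^2}{V_t^{3/2}}\Bigr)\le\mathcal O(1)\bigl(\gamma\log(T+1)+2\bigr)=\mathcal O(1).$$
Summing (6) over the epochs completes the proof. ∎

**Proof of Theorem 4.1.** Condition on the randomness of all proper descendants of a node. The inputs of the node are then a fixed sequence, independent of its own randomness. By Proposition B.1, its expected loss exceeds that of either child by $\mathcal O(1)$. Summing along the path from the root to the best expert gives regret $\mathcal O(\log N)$. Each of the $N-1$ internal nodes uses $\mathcal O(\log^2T)$ epochs, and each epoch costs $\mathcal O(k\log^2T)$ messages by Lemma 3.2. ∎

### B.2 Lower bounds

A *block* consists of $k$ consecutive rounds in which sites $1,\dots,k$ are active in turn. In rounds outside the blocks, all labels and advice are zero.

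**Lemma B.2.** *Let $0<r\le k/32$ and $h=\sqrt{16r/k}$. Consider two hypotheses under which the labels of a block are i.i.d. signs, independent of the past, with mean $\mu=0$ or $\mu=h$. Suppose that the past has the same law under both, and that the advice or features in the block are fixed. If $\mathbb E\sum_{t\in\text{block}}(\hat y_t-\mu)^2\le r$ under both hypotheses, then under $\mu=0$ the expected number of messages in the block is at least $k/(64r)$.*

*Proof.* Let $\mathcal E$ be the event that $\sum_{t\in\text{block}}\hat y_t^2\ge4r$. Outside $\mathcal E$, the triangle inequality and $kh^2=16r$ give $\sum_{t\in\text{block}}(\hat y_t-h)^2\ge4r$. By Markov's inequality, $\mathcal E$ has probability at most $1/4$ under $\mu=0$ and at least $3/4$ under $\mu=h$.

Given the past and the randomness of the protocol, simulate the block step by step while revealing labels only when necessary. *Query* the label of a site at the first step at which its communication, including the choice to stay silent, would differ between the two values of that label. The answers determine all messages. They also determine all forecasts in the block, since each site forecasts before seeing its only label.

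At a query, at least one of the two values makes the site send a message. Under $\mu=0$, an unqueried label is uniform given the earlier answers. The expected number of messages is thus at least $\nu/2$, where $\nu$ is the expected number of queries under $\mu=0$.

Consider the joint law of the past, the randomness and the answers. By the chain rule, the KL divergence of this law under $\mu=0$ from the law under $\mu=h$ is $-\frac\nu2\log(1-h^2)$. This is at most $\nu h^2$, since $h^2\le1/2$. The event $\mathcal E$ shows that the total variation distance is at least $1/2$, so Pinsker's inequality gives $\nu h^2\ge1/2$. Hence $\nu/2\ge k/(64r)$. ∎

**Proof of Theorem 4.2(a).** Use $n=\min\{N-1,\lfloor T/k\rfloor\}$ blocks, and take $r=R$ in Lemma B.2. Expert $b\le n$ predicts $h$ in block $b$ and zero elsewhere. The remaining experts always predict zero.

Under the null distribution, all labels in blocks are independent uniform signs. Under alternative $b$, the labels in block $b$ have mean $h$ instead. In each case, some expert predicts the mean $\mu_t$ of every label. The expected regret is therefore at least $\sum_t\mathbb E(\hat y_t-\mu_t)^2$. Lemma B.2 applies to every block, and summing under the null gives $M\ge nk/(64R)$. ∎

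**Proof of Theorem 4.2(b).** Use $n=\lfloor T/k\rfloor$ blocks. All labels in block $b$ equal $\sigma_b$, where the $\sigma_b$ are independent uniform signs. In the blocks, one expert predicts $x=1/\sqrt{2n}$ and all others predict $-x$.

We measure gains relative to the forecast zero. By Khinchin's inequality, $\mathbb E|\sum_b\sigma_b|\ge\sqrt{n/2}$ (Szarek, 1976). The expected gain of the best expert is thus at least $2xk\sqrt{n/2}-x^2kn=k/2$.

The expected gain of the protocol is at most $2\sum_t\mathbb E[\hat y_ty_t]$. Fix its randomness and the blocks before $b$. If a site receives no message in block $b$ under either value of $\sigma_b$, then its forecast does not depend on $\sigma_b$ and contributes zero. Any other site contributes at most $2x$ and receives at least $1/2$ message in expectation. The expected gain is therefore at most $4xM$.

It follows that $k/2-4xM\le R\le k/4$. Hence $M\ge k\sqrt{2n}/16\ge\sqrt{kT}/16$. ∎

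### B.3 High-probability regret

We may assume $k\le T$, since otherwise all data can be forwarded to a centralized forecaster within the stated budget.

The next lemma describes the local correction. It uses one bettor for each starting time, as in Jun et al. (2017), and a clipping step in the style of Cutkosky and Orabona (2018).

**Lemma B.3.** *In each of at most $T$ rounds, a site sees $x_t\in[-1,1]$, chooses $c_t\in[-2,2]$, and then sees $e_t\in[-2,2]$. Let $\hat e_t=e_t-c_t$. There is a deterministic rule such that $\sum_tc_t\hat e_t\ge-1/k$ and, for every interval $I$ of these rounds,*
$$\Bigl|\sum_{t\in I}x_t\hat e_t\Bigr|\le L\Bigl(T^{-4}+\sum_{t\in I}x_t^2\Bigr)^{1/2},\qquad L=\mathcal O(\log T).$$

*Proof.* Let $\Lambda=\{\pm2^i:i\in\mathbb Z,\ |i|\le2J\}$. Keep one account for each pair $(\lambda,r)\in\Lambda\times[T]$, with initial wealth $1/(kT|\Lambda|)$. From the site's $r$-th round onward, multiply this wealth in each round by
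$$1+\tfrac14\hat e_t\tanh(4\lambda x_t)\ \ge\ \exp\bigl(\lambda x_t\hat e_t-8\lambda^2x_t^2\bigr).$$
The inequality follows from $|\hat e_t|\le4$, the convexity of the exponential, and $\cosh a\le e^{a^2/2}$.

The total wealth changes by $h_t\hat e_t$, where $h_t$ is known before $e_t$. Let $c_t$ be the projection of $h_t$ onto $[-2,2]$. If $h_t>2$ then $\hat e_t\le0$, and if $h_t<-2$ then $\hat e_t\ge0$. In all cases,
$$h_t\hat e_t\le c_t\hat e_t\le e_t^2/4\le1.$$
The total wealth starts at $1/k$ and stays positive, which proves the first claim.

The total wealth also stays below $T+1$. Looking at the account that starts with $I$, we get, for every $\lambda\in\Lambda$,
$$\lambda\sum_Ix_t\hat e_t-8\lambda^2\sum_Ix_t^2\le L_0:=\log\bigl((T+1)kT|\Lambda|\bigr).$$
Let $\sigma^2=T^{-4}+\sum_Ix_t^2$. Choose $\lambda\in\Lambda$ with the sign of $\sum_Ix_t\hat e_t$ and with $|\lambda|\in[1/(2\sigma),1/\sigma]$. This proves the second claim with $L=2L_0+8$. ∎

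**Proof of Theorem 4.3.** We use the same tree, with a different rule at each node. Condition on the inputs of a node. Keep the definitions of $m_t$ and $x_t$, and now let
$$V_t=2+\sum_{i\le t}x_i^2,\qquad P_t(w)=2w^2+\sum_{i\le t}(m_i+wx_i-y_i)^2,\qquad P_t^*=\min_{[-1,1]}P_t .$$

*The rule.* At the start of an epoch with rounds $s+1,\dots,n$, the coordinator broadcasts the minimizer $\vartheta$ of $P_s$ on $[-1,1]$. Set $e_t=y_t-m_t-\vartheta x_t\in[-2,2]$. Each site runs Lemma B.3 on its own rounds, without restarting between epochs.

Run $K$ independent copies of Algorithm 1 with
$$\mathcal W=\mathbb R,\qquad A=V_s/2,\qquad F_0(w)=Aw^2,\qquad q_t(w)=-2x_t\hat e_tw,\qquad H_t=x_t^2 .$$
The copies share the same epochs, and by (1) there are $\mathcal O(\log^2T)$ of them. With $\tilde w_t$ the average of their plays, output $\operatorname{clip}(m_t+\vartheta x_t+c_t+\tilde w_tx_t)$.

*One epoch.* Let $\hat S=\sum_tx_t\hat e_t$, and for one copy let $X=\sum_t(q_t(w_t)+x_t^2w_t^2)$. Here the initial leader is zero and the final minimum is $-2\hat S^2/V_s$. Theorem 3.1 and (3) give
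$$\mathbb EX\le-\frac{2\hat S^2}{V_s}+\frac{64}{V_s}\sum_tx_t^2 .$$
Next, apply Lemma A.1 to $P_t$, and use Cauchy–Schwarz with $\sum_tx_t^2\le V_s/2$:
$$\sum_te_t^2\le P_n^*-P_s^*+\frac{(\hat S+\sum_tx_tc_t)^2}{V_s}\le P_n^*-P_s^*+\frac{2\hat S^2}{V_s}+\sum_tc_t^2 .$$
Let $\bar X$ be the average of $X$ over the copies. By convexity, the loss in the epoch is at most $\sum_t\hat e_t^2+\bar X$. Moreover, $\hat e_t^2=e_t^2-2c_t\hat e_t-c_t^2$. The loss is therefore at most
$$P_n^*-P_s^*-2\sum_tc_t\hat e_t+\frac{64}{V_s}\sum_tx_t^2+(\bar X-\mathbb EX).$$
Sum over the epochs, using $V_s\ge V_t/2$ and the first claim of Lemma B.3 at each site. The regret of the node is at most
$$4+128\log(T+1)+\sum_{\text{epochs}}(\bar X-\mathbb EX). \tag{8}$$

*Concentration.* We bound $|X|$ for every choice of cells. In a one-round epoch, $X=0$. Otherwise, level $j$ contributes to $w_t$ only if both halves of $I_j$ contain rounds. As in the proof of (5), these rounds have total mass at most $4\cdot2^{-j}$. Their values $x_t^2$ thus sum to at most $A2^{-j}$.

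Let $\hat S_-$ and $\hat S_+$ be the sums of $x_t\hat e_t$ over the left and right halves. By Lemma B.3 and Cauchy–Schwarz over the sites,
$$\hat S_\pm^2\le kL^2\bigl(kT^{-4}+A2^{-j}\bigr)\le2kL^2A2^{-j}.$$
The level-$j$ term of $w_t$ is constant on the right half, with magnitude at most $2^j|\hat S_-|/A$. It therefore contributes at most $4kL^2$ in absolute value to $\sum_tq_t(w_t)$. The sum of its squares, weighted by $x_t^2$, is at most $2kL^2$. Summing over the levels, with Cauchy–Schwarz for the quadratic part, gives $|X|=\mathcal O(kL^2J^2)$.

The variables $X$ are independent across copies and epochs. By Hoeffding's inequality, some $K=\mathcal O(k^2\log^{10}T\log(N/\zeta))$ makes the last sum in (8) at most $1$ with probability at least $1-\zeta/N$. A union bound over the nodes, followed by summation along the path to the best expert, proves the regret bound. The number of messages is $\mathcal O(NKk\log^4T)$. ∎

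## C Omitted Details from Section 5

### C.1 Distributed Online Least Squares

**Proof of Theorem 5.1.** Let $A_t=I/B^2+\sum_{i\le t}x_ix_i^\top$. Leaders lie in $\mathcal W$, so their residuals are at most $2$ in absolute value. By (3),
$$\delta_t\le4x_t^\top A_t^{-1}x_t=4\Bigl(1-\frac{\det A_{t-1}}{\det A_t}\Bigr)\le4\log\frac{\det A_t}{\det A_{t-1}} .$$
Each epoch starts from the final objective of the previous one, so the minima in Theorem 3.1 telescope. For every $u\in\mathcal W$,
$$\mathbb E\sum_t\bigl(q_t(w_t)-q_t(u)\bigr)\le\frac{\|u\|^2}{B^2}+8\log\frac{\det A_T}{\det A_0}\le1+8d\log\Bigl(1+\frac{B^2T}d\Bigr).$$

For a positive semidefinite matrix $Y$, we have $\det(I+Y)\ge1+\operatorname{tr}Y$. By (1), $\det A_t$ thus grows by a factor of at least $1+\gamma/2$ over any two consecutive epochs. There are $\mathcal O(dJ\log(BT))$ epochs, and Lemma 3.2 gives the message bound.

For the lower bound, let $r=4R/d\le k/32$, and take $h$ as in Lemma B.2. Draw $u$ uniformly from $\{0,h\}^d$. In block $b\in[d]$, the feature is the $b$-th basis vector and the labels are independent signs with mean $u_b$. After the $d$ blocks, use the first basis vector with label $u_1$.

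The expected regret is at least $\sum_b\mathbb E\sum_{t\in\text{block }b}(\hat y_t-u_b)^2$. At least $d/2$ blocks therefore contribute at most $2R/d$ each. For such a block, the contribution conditional on either value of $u_b$ is at most $r$, and the past is independent of $u_b$. Lemma B.2 applies. Since $\Pr(u_b=0)=1/2$, the expected number of messages is at least
$$\frac d2\cdot\frac12\cdot\frac k{64r}=\frac{d^2k}{1024R}.\qquad∎$$

### C.2 Smooth Strongly Convex Losses

**Proof of Theorem 5.2.** The surrogates $q_t$ are built at leaders, so by induction they do not depend on the sampled cells. Strong convexity and smoothness give
$$q_t(w)\le f_t(w)\le q_t(w)+\|w-\theta_0\|_{H_t}^2\qquad\text{for all }w\in\mathbb R^d,$$
where $\theta_0$ is the initial leader of the epoch containing $t$.

For $u,u'\in\mathcal W$, we have $\alpha\|u-u'\|^2\le\langle\nabla f_1(u)-\nabla f_1(u'),u-u'\rangle\le2G\|u-u'\|$. The diameter of $\mathcal W$ is thus at most $2G/\alpha$, and $\|\nabla q_t\|\le3G$ on $\mathcal W$. The objective after round $t$ has curvature $\frac\alpha2(t+1)I$, so (3) gives $\delta_t\le9G^2/(2\alpha(t+1))$. Summing Theorem 3.1 over the epochs yields
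$$\mathbb E\sum_tf_t(w_t)\le\frac\alpha2\|u-u_0\|^2+\sum_tq_t(u)+2\sum_t\delta_t\le\sum_tf_t(u)+\frac{G^2}\alpha\bigl(2+9\log(T+1)\bigr).$$

Finally, consider an epoch of length $n\ge1$ that starts after round $s$ and is not the last. By (1),
$$\frac{(n+1)\beta}{\alpha(s+1)}\ge\frac\gamma2,\qquad\text{so}\qquad n\ge\frac{\gamma\alpha}{4\beta}(s+1).$$
There are therefore $\mathcal O((\beta/\alpha)\log^2T)$ epochs. Lemma 3.2 gives the bounds on decision changes and messages. ∎
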